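# Sign-Perturbed Costs: Exact Star Convex Confidence Regions for Convex Estimators, with Optimal Size in Every Bounded Convex Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method gives exact, star convex confidence regions around the least-squares estimate when the noise is independent and symmetric. We show that these properties come from convexity rather than from least squares. Ranking the optimal costs of sign-perturbed data sets gives exact, star convex regions around every estimator defined by a sign-invariant convex loss, a convex penalty and convex constraints, in finite or infinite dimension. For the quadratic and Huber losses we bound their size by the local complexity of the model. Our main result concerns the best achievable size. For every convex model with bounded outputs and every input, we construct an exact, star convex region that attains, at each point of the model and up to absolute constants, the local minimax rate of estimation under known Gaussian noise. The actual noise may be nonstationary and need not have any moments.

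**Index Terms:** system identification, confidence regions, finite sample properties, convex models, minimax rates.

## I. Introduction

A confidence region is useful for robust design if its probability can be trusted, its shape is manageable and it is small. The SPS method of Csáji, Campi and Weyer [1] meets the first two requirements in linear regression. Under independent symmetric noise, its regions have exactly the prescribed probability and are star convex around the Least-Squares (LS) estimate. The simulations in [1] suggest that they also meet the third, being nearly as small as regions that use the noise distribution.

Much of modern estimation lies outside this setting. Losses are made robust, penalties promote sparsity or low order, and stability or monotonicity is imposed through constraints, often on infinitely many parameters. This paper asks whether the three requirements remain compatible in such problems.

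Earlier work gives partial answers. The size of LS regions was analyzed asymptotically in [2] and for finite samples in [3]. There are extensions to ridge regression [4], separable nonlinear models [5] and vector means in general seminorms [6], as well as guaranteed envelopes for band-limited functions [7]. Kolumbán, Vajk and Schoukens [8] observed that any performance measure can be used to rank perturbed data sets without losing exactness. The difficulty is to choose a measure that controls shape and size. The closest construction to ours is due to Csáji and Kis [9]. They perturb gradients and obtain exact regions for several kernel methods, with star convexity for quadratic objectives.

In statistics, Neykov [10] determined the minimax estimation rate of every bounded convex model under Gaussian noise, building on Le Cam [11] and Birgé [12]. Constrained LS can miss this rate [13]. Confidence sets for large models have been obtained by sample splitting [14], [15] and under shape restrictions [16]. They are conservative or asymptotic, and their validity uses a likelihood or moment information.

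Our contributions are the following.

1. We introduce the *Sign-Perturbed Costs* (SPC) method, which contains SPS. It is exact and star convex around every estimator with a sign-invariant convex loss, a convex penalty and convex constraints (Theorems 1 and 2).
2. For the quadratic and Huber losses we bound the radius, for arbitrary regressors (Theorem 3). For constrained LS we also bound the distance to an ideally calibrated likelihood-ratio region (Theorem 4).
3. We prove that a radial version of SPC is exact, star convex and locally minimax at every point of every bounded convex model, without moment assumptions (Theorem 5).
4. We obtain simultaneous bounds on linear functionals by convex programming.

Section II states the problem and Section III recalls SPS. Sections IV and V present the method and the theorems. Section VI treats computation, Section VII gives examples and Section VIII concludes. The proofs are in the appendices.

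## II. Problem Setting

### A. Data Generation

We observe
$$Y=\Phi\theta^*+N\in\mathbb R^n .$$
The true parameter $\theta^*$ lies in a known convex subset $\Theta$ of a real vector space, and $\Phi$ is a known linear map. Random regressors that are independent of $N$ are covered by conditioning. We write $f^*=\Phi\theta^*$, and $K=\Phi\Theta$ for the convex set of noise-free outputs.

Products of vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(f,r)$ is a closed ball.

### B. Examples

Linear regression is the case $\Theta=\mathbb R^d$. For a stable system of unknown order, $\theta$ is the whole impulse response, and $\Theta$ may express a decay bound, a gain bound or passivity. Other examples are $\ell_1$ balls, nuclear norm balls, balls in kernel spaces, and classes of monotone, convex or Hölder functions.

### C. Basic Assumptions

Let $G$ be a subgroup of $\{-1,1\}^n$. Unless stated otherwise, it is the whole group.

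**A1** *(noise).* The $N_t$ are independent, and each is symmetrically distributed about zero.

**A2** *(criterion).* The functions $L:\mathbb R^n\to[0,\infty)$ and $J:\Theta\to[0,\infty)$ are convex, and $L(\alpha x)=L(x)$ for all $\alpha\in G$. The estimate $\hat\theta$ minimizes $L(Y-\Phi\theta)+J(\theta)$ over $\Theta$.

Neither differentiability nor uniqueness is required. For instance, A2 covers least absolute deviations, the Huber and Chebyshev estimators, the Lasso and support vector regression.

### D. Objectives

We seek a region $\widehat\Theta$ with $\mathbb P(\theta^*\in\widehat\Theta)=p$ and a small radius
$$\operatorname{rad}(\widehat\Theta)=\sup_{\theta\in\widehat\Theta}\|\Phi\theta-f^*\| .$$
The empty set has radius zero.

We call a set *star convex about* $\theta_0$ if, with each of its points $\theta$, it contains $\lambda\theta+(1-\lambda)\theta_0$ for all $\lambda\in(0,1]$. Adding the point $\theta_0$ gives a star convex set in the usual sense.

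The center needs this separate treatment because a penalized estimate can equal $\theta^*$ almost surely, and an exact region must then sometimes omit it. Adding the center does not change the confidence probability if the center equals $\theta^*$ with probability zero.

## III. SPS and the Least-Squares Cost

Let $\Theta=\mathbb R^d$, let $R_n=\Phi^{\mathrm T}\Phi/n$ be invertible, and put $\varepsilon(\theta)=Y-\Phi\theta$. Given random sign vectors $\alpha_1,\dots,\alpha_{m-1}$ and $\alpha_0=(1,\dots,1)$, SPS computes
$$S_i(\theta)=\tfrac1nR_n^{-1/2}\Phi^{\mathrm T}\big(\alpha_i\varepsilon(\theta)\big).$$
It retains $\theta$ if at least $q$ of the norms $\|S_i(\theta)\|$ exceed $\|S_0(\theta)\|$, with ties broken at random. The proof of star convexity in [1] compares the Hessians of the squared norms, and so depends on their being quadratic.

The same ranking has a second description. By Pythagoras' theorem,
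$$\min_{\theta'}\big\|\Phi\theta+\alpha_i\varepsilon(\theta)-\Phi\theta'\big\|^2=\|\varepsilon(\theta)\|^2-n\|S_i(\theta)\|^2 .\tag{1}$$
Thus SPS retains $\theta$ when the model fits at least $q$ perturbed data sets better than it fits the observed one.

## IV. The Sign-Perturbed Costs (SPC) Method

### A. Intuitive Idea

We generalize the left side of (1). The optimal cost of a data vector $y$ is
$$V(y)=\inf_{\theta'\in\Theta}\{L(y-\Phi\theta')+J(\theta')\}.$$
Reflecting observations about $f^*$ preserves their distribution. Reflecting a random half of them about a wrong candidate produces two halves that call for different parameters, and this raises the cost.

Optimal costs have three useful properties. The reference value $V(Y)$ does not depend on the candidate. Each perturbed cost is convex in the candidate. Finally, reflection about the estimate cannot increase the cost.

### B. Confidence Region Construction

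**Pseudocode: SPC-Initialization**

1. Choose integers $m>q>0$ with $p=1-q/m$.
2. Draw $\alpha_1,\dots,\alpha_{m-1}$ independently and uniformly from $G$. Set $\alpha_0=(1,\dots,1)$.
3. Draw a uniform permutation $\pi$ of $\{0,\dots,m-1\}$.

These draws are independent of each other and of the data.

**Pseudocode: SPC-Indicator$(\theta)$**

1. For $i=0,\dots,m-1$, compute
$$Z_i(\theta)=V\big(\Phi\theta+\alpha_i(Y-\Phi\theta)\big).$$
2. Say that $i\ge1$ *supports* $\theta$ if $Z_i(\theta)<Z_0(\theta)$, or if the two are equal and $\pi(i)<\pi(0)$.
3. Accept $\theta$ if at least $q$ indices support it.

The SPC region $\widehat\Theta$ is the set of accepted $\theta\in\Theta$. By (1), it is the SPS region in the case of unconstrained LS.

## V. Theoretical Results

### A. Exact Confidence and Star Convexity

**Theorem 1.** *Under A1 and A2, $\mathbb P(\theta^*\in\widehat\Theta)=p$.*

This is an instance of the ranking principle of [1], [8]. It concerns the true parameter, however strongly the penalty biases the estimate. The benefit of ranking optimal costs appears in the next result.

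**Theorem 2.** *Under A2, $\widehat\Theta$ is star convex about $\hat\theta$ for every data set and every outcome of the initialization.*

Both theorems are proved in Appendix A.

### B. Size of the Regions

Fix $\beta\in(0,1)$ and put $\eta=\ln(m/\beta)$. Let $K_r=(K-f^*)\cap\mathbb B(0,r)$, and define
$$W(r)=\mathbb E\sup_{v\in K_r}\langle\xi,v\rangle,\qquad B(r)=\sup_{v\in K_r}\|v\|_\infty ,$$
where $\xi$ is a standard Gaussian vector.

For $\tau\in(0,\infty]$, the Huber loss $\ell_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. A variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{uX}\le e^{u^2\sigma^2/2}$ for all real $u$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume A1 and A2 with $L(x)=\sum_t\ell_\tau(x_t)$. Suppose that, for all $t$, $\mathbb P(|N_t|\le\tau/2)\ge1/2$ and $\ell_\tau'(N_t)$ is $\sigma$-sub-Gaussian, where $\sigma>0$. If $r>0$ satisfies $B(r)\le\tau/6$ and*
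$$r^2\ge C\big(\sigma+B(r)\big)\big(W(r)+r\sqrt\eta\big)+CJ(\theta^*),\tag{2}$$
*then $\operatorname{rad}(\widehat\Theta)\le r$ with probability at least $1-\beta$.*

For finite $\tau$ one can always take $\sigma=\tau$, so no moments are needed. The case $\tau=\infty$ is LS.

Condition (2) is a local fixed-point condition of the kind used to bound the error of the estimate itself [13], [17]. It involves only the part of the model near $f^*$. The region therefore contracts when the true system is simple, without being told so. The proof is in Appendix B.

### C. Comparison to Ideal Calibration

Consider constrained LS, that is, $\tau=\infty$, $J=0$ and $K$ closed. Up to scale, the Gaussian log-likelihood ratio for a candidate $f\in K$ is
$$\Lambda(f,y)=\|y-f\|^2-\operatorname{dist}^2(y,K).$$
Its distribution depends on $f$ and on the unknown noise law. An ideal Monte Carlo calibration would use the vectors $f+\alpha_iN$. Each has exactly the law that the output would have if $f$ were true. This gives the benchmark
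$$K^\circ=\{f\in K:\ \Lambda(f,Y)\le\Lambda(f,f+\alpha_iN)\text{ for at least }q\text{ indices }i\ge1\},$$
which cannot be computed from the data.

**Theorem 4.** *For constrained LS, under the hypotheses of Theorem 3, the Hausdorff distance between $\Phi\widehat\Theta\cup\{\Phi\hat\theta\}$ and $K^\circ\cup\{\Phi\hat\theta\}$ is at most $r\sqrt{B(r)/\sigma}$ with probability at least $1-\beta$.*

The distance is negligible relative to $r$ when $B(r)\ll\sigma$. For example, in regression with maximal leverage $h_{\max}$ we have $B(r)\le r\sqrt{h_{\max}}$. The theorem includes corners of the constraint set, where the usual $\chi^2$ approximation fails. It is proved in Appendix C.

### D. An Optimal Algorithm: Radial SPC

In rich models, a candidate can use its fine detail to fit the noise, and (2) need not give the best rate. A standard remedy is to test only finitely many directions $h$. To tolerate heavy tails, one would use bounded scores such as $\sum_th_t\tanh(x_t)$. These are not convex, so the argument for star convexity is lost.

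Two observations restore it. First, with $\ell=\ln\cosh$ and $\psi=\ell'=\tanh$, we have $|\psi''|\le2\ell''$. Hence
$$x\mapsto2|a|\,\ell(x)+a\,\psi(x)\quad\text{is convex for every }a\in\mathbb R.\tag{3}$$
Second, star convexity only requires the cost to stay fixed along each ray from the center.

Suppose that $\|u-v\|_\infty\le B$ for all $u,v\in K$, where $B>0$. Divide all outputs by $B$, so that $B=1$.

An *$\epsilon$-net* will mean a maximal subset whose pairwise distances exceed $\epsilon$. Every point of the set is then within $\epsilon$ of the net. All choices below are made by fixed rules. Put
$$c_0=\frac1{2\cosh^23},\qquad c=\frac{c_0}{200},\qquad \bar\jmath=\lceil\log_2\sqrt n\,\rceil .$$

**Pseudocode: Radial SPC**

1. *Split.* Draw independent fair bits $\chi_1,\dots,\chi_n$.

2. *Center.* Let $X_j$ be a $c2^j$-net of $K$, and fix $u_{\bar\jmath}\in K$. For $j=\bar\jmath,\dots,1$, let $u_{j-1}$ minimize $\sum_t(1-\chi_t)\ell(Y_t-u_t)$ over $u\in X_j\cap\mathbb B(u_j,2^{j+1})$. Set $\tilde f=u_0$, and choose $\tilde\theta\in\Theta$ with $\Phi\tilde\theta=\tilde f$.

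3. *Directions.* Let $D_j=\{v:\|v\|=1,\ \tilde f+2^jv\in K\}$. These sets decrease with $j$. Choose nested $c$-nets $H_{\bar\jmath}\subseteq\dots\subseteq H_0$ of $D_{\bar\jmath},\dots,D_0$. For $v\in D_0$, take the largest $j\le\bar\jmath$ with $v\in D_j$, and let $h(v)$ be a nearest point of $H_j$. For other unit vectors put $h(v)=0$.

4. *Signs.* Draw $k=\lceil\log_2(2m/\beta)\rceil$ independent uniform sign vectors $\gamma_1,\dots,\gamma_k$, and let $G$ be the group they generate. For $1\le i<m$, put $\alpha_i=\prod_l\gamma_l^{\omega_{il}}$, where the $\omega_{il}$ are independent fair bits. Take $\alpha_0$ and $\pi$ as before.

5. *Test.* Given $\theta$, let $h=h(v)$, where $v$ is the direction of $\Phi\theta-\tilde f$. Let $h=0$ if $\Phi\theta=\tilde f$. Run SPC-Indicator$(\theta)$ with $V(y)=U_h(y-\tilde f)$, where
$$U_h(x)=2\sum_t\chi_t|h_t|\,\ell(x_t)+\max_{s\in G}\Big|\sum_t\chi_ts_th_t\,\psi(x_t)\Big| .\tag{4}$$

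Step 2 is a coarse-to-fine net estimator in the tradition of [10]–[12], and estimating the center on a separate sample follows [14], [15]. Steps 3 to 5 make exactness and star convexity compatible with its accuracy. Denote the resulting region by $\widetilde\Theta$.

**Theorem 5.** *There are absolute constants $A$ and $C$ such that the following holds for every $n$, every convex $K$ with $\sup_{u,v\in K}\|u-v\|_\infty\le B$, every $\theta^*\in\Theta$ and every noise satisfying A1.*

*(i) $\mathbb P(\theta^*\in\widetilde\Theta)=p$.*

*(ii) $\widetilde\Theta$ is always star convex about $\tilde\theta$.*

*(iii) Assume also that $\mathbb P(|N_t|\le B)\ge1/2$ for all $t$. Let $0<\sigma\le B$ and $\delta>0$. Suppose that some estimator $T$ satisfies, for a standard Gaussian vector $\xi$,*
$$\mathbb P\big(\|T(f+\sigma\xi)-f\|\le\delta\big)\ge\tfrac34\quad\text{for all }f\in K\cap\mathbb B(f^*,A\delta).\tag{5}$$
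*Then, with probability at least $1-\beta$,*
$$\operatorname{rad}(\widetilde\Theta)\le C\Big(\frac B\sigma\,\delta+B\sqrt{\ln(m/\beta)}\Big).\tag{6}$$

The proof is in Appendix D.

The competitor in (5) knows that the noise is Gaussian and knows its variance. It may be designed for one neighborhood of $f^*$, and it only has to return a point estimate. Radial SPC uses none of $T$, $\delta$ and $\sigma$, so a single region satisfies (6) at every $f^*$ against every such competitor.

In particular, let $\delta^*$ be the infimum of the errors achievable with probability $3/4$ throughout $K$ when $\sigma=B$. The worst-case radius of $\widetilde\Theta$ is then at most $C(\delta^*+B\sqrt\eta)$. Conversely, if $p-\beta\ge3/4$, no level-$p$ region can guarantee a radius below $\delta^*$ with probability $1-\beta$. Indeed, this Gaussian noise is allowed in (iii), and any point of the region is an estimator. A term of order $B\sqrt{\ln(1/\beta)}$ already arises for a scalar Gaussian mean.

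The factor $B/\sigma$ in (6) cannot be improved in general. Take $K=[0,B]^n$. A uniformly chosen vertex plus $\sigma\xi$ has the same law as the center of the cube plus a noise satisfying A1. So, for some vertex $f^*$ observed in noise $\sigma\xi$, any region that is valid under A1 contains the center with probability at least $p$. Its radius is then at least $B\sqrt n/2$, although (5) holds with $\delta=2\sigma\sqrt n$.

## VI. Outer Approximation Algorithm

Testing one parameter by the method of Section IV takes $m-1$ further calls to the solver that computed the estimate. By Theorem 2, the boundary along any ray from $\hat\theta$ can be located by bisection.

Let $\varphi$ be a linear functional, such as an impulse response coefficient or the real part of a frequency response value. Suppose that the infimum defining $V$ is attained, and put
$$b_i=\sup\Big\{\varphi(\theta):\ \theta,\theta'\in\Theta,\ \ L\big(\Phi\theta+\alpha_i(Y-\Phi\theta)-\Phi\theta'\big)+J(\theta')\le V(Y)\Big\}.$$
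This is a convex program in $(\theta,\theta')$. If $i$ supports $\theta$, then $\varphi(\theta)\le b_i$. Hence the $q$th largest of $b_1,\dots,b_{m-1}$ bounds $\varphi$ on $\widehat\Theta$. With probability at least $p$, these bounds hold at $\theta^*$ for all linear functionals simultaneously.

## VII. Examples

In the first three examples we use the constrained Huber estimate with $J=0$ and $6B\le\tau<\infty$, where $B$ bounds the range of the outputs as in Section V-D. Besides A1, we assume only that $\mathbb P(|N_t|\le\tau/2)\ge1/2$. If this last condition fails, the regions remain exact and star convex.

### A. Stable Systems of Unknown Order

Let $Y_t=\sum_{k\ge1}\theta^*_kU_{t-k}+N_t$, with $|U_t|\le1$ and $\Theta=\{\theta:|\theta_k|\le M\varrho^k\}$ for some $0<\varrho<1$. We can take $B=2M\varrho/(1-\varrho)$.

Projecting on the first $d$ regressors gives $W(r)\le r\sqrt d+nB\varrho^d$. With $d=\lceil\ln n/\ln(1/\varrho)\rceil$, Theorem 3 yields
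$$\operatorname{rad}^2(\widehat\Theta)/n=O\big(\tau^2(d+\eta)/n\big).$$
The region is exact for the entire impulse response. Truncation enters only the analysis, so there is no undermodelling error in the confidence probability.

### B. More Parameters than Data

Let $\Theta$ be the $\ell_1$ ball of radius $R$ in $\mathbb R^d$, and let the entries of $\Phi$ be bounded by one. Then $B=2R$ and $W(r)\le R\sqrt{2n\ln(2d)}$, so
$$\operatorname{rad}^2(\widehat\Theta)/n=O\big(\tau R\sqrt{\ln(2d)/n}+\tau^2\eta/n\big).$$
No rank condition is needed.

### C. Monotone Characteristics

Let $K$ consist of the nondecreasing vectors in $[0,B]^n$. If $f^*$ has $k$ constant pieces, then $W(r)\le r\sqrt{k\ln(en/k)}$, by the tangent cone bound in [18]. Therefore
$$\operatorname{rad}^2(\widehat\Theta)/n=O\big(\tau^2(k\ln(en/k)+\eta)/n\big),$$
without knowledge of $k$. Conservative regions adapting to $k$ were obtained for Gaussian noise in [16].

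### D. Rough Characteristics

Let $K$ consist of the values at the points $t/n$ of functions $[0,1]\to[0,1]$ that are Hölder with constant one and exponent $s<1/2$. Keep $m$, $\beta$ and the noise scale fixed.

At $f^*\equiv1/2$, the set $K-f^*$ contains a cube with side of order $n^{-s}$. Consequently (2) cannot give a normalized squared radius of smaller order than $n^{-s}$. Local averaging satisfies (5) with $\delta^2=O(n^{1/(2s+1)})$. Theorem 5 therefore gives the faster, minimax order $n^{-2s/(2s+1)}$, even under Cauchy noise.

## VIII. Summary and Conclusion

Ranking optimal costs extends the exactness and star convexity of SPS to convex estimation in general, with outer bounds computed by convex programming. For every convex model with bounded outputs, these properties are also compatible with the best local rate available under known Gaussian noise.

Radial SPC establishes what is statistically achievable. Its nets can be exponentially large and its constants have not been optimized, so SPC is the version intended for computation. An efficient version of Radial SPC, and an extension to regressors that depend on the noise, remain open.

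## Appendix A. Proofs of Theorems 1 and 2: Exact Confidence and Star Convexity

**Lemma 1.** *Under A1, for any fixed subgroup $G$ and any fixed measurable $V:\mathbb R^n\to\mathbb R$, SPC-Indicator accepts $\theta^*$ with probability $p$.*

*Proof.* We have $Z_i(\theta^*)=V(f^*+\alpha_iN)$. Let $\gamma$ be uniform on $G$ and independent of everything else. Since $\gamma N$ has the law of $N$, the family $(\alpha_iN)_{i\ge0}$ has the law of $(\alpha_i\gamma N)_{i\ge0}$.

The vectors $\gamma,\alpha_1\gamma,\dots,\alpha_{m-1}\gamma$ are independent and uniform on $G$, and they are independent of $N$. So the pairs $(Z_i(\theta^*),\pi(i))$ are exchangeable and distinct. The lexicographic rank of the pair with $i=0$ is therefore uniform. At least $q$ pairs precede it with probability $(m-q)/m$. $\square$

**Lemma 2.** *Fix $\theta,\theta_0\in\Theta$. Suppose that $V$ is convex and that $Z_i(\theta_0)\le V(Y)$ for all $i$. Then every index supporting $\theta$ also supports $\theta_\lambda=\lambda\theta+(1-\lambda)\theta_0$, for $0<\lambda\le1$.*

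*Proof.* The function $Z_0\equiv V(Y)$ is constant, and $Z_i$ is a convex function composed with an affine map. Hence
$$Z_i(\theta_\lambda)-Z_0\le\lambda\big(Z_i(\theta)-Z_0\big).$$
Support means either $Z_i-Z_0<0$ or $Z_i-Z_0\le0$, depending only on $\pi$. Both conditions are preserved. $\square$

Under A2, $V$ is the partial infimum of a jointly convex function. It is finite and convex, hence continuous. Lemma 1 gives Theorem 1.

Choosing $\theta'=\hat\theta$ in the infimum gives
$$Z_i(\hat\theta)\le L\big(\alpha_i(Y-\Phi\hat\theta)\big)+J(\hat\theta)=V(Y).$$
Lemma 2 now gives Theorem 2. $\square$

## Appendix B. Proof of Theorem 3: Size of the Regions

We use Talagrand's comparison inequality in its tail form [19, Sec. 8.6]. Here $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$, and $C',C''$ denote absolute constants.

**Lemma 3.** *Let $\mathcal T$ be a bounded subset of a Euclidean space, with $0\in\mathcal T$. Let $(X_v)_{v\in\mathcal T}$ be a centered process with continuous paths, with $X_0=0$ and $\|X_u-X_v\|_{\psi_2}\le M\|u-v\|$. For $x>0$, with probability at least $1-2e^{-x}$,*
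$$\sup_{v\in\mathcal T}|X_v|\le C'M\Big(\mathbb E\sup_{v\in\mathcal T}\langle\xi,v\rangle+\sqrt x\,\sup_{v\in\mathcal T}\|v\|\Big).$$

Fix $i\ge1$. For $\theta,\theta'\in\Theta$, put
$$\Delta=\Phi\theta-f^*,\qquad a=\Phi\theta'-f^*,\qquad z=\Delta+\alpha_i(a-\Delta).$$
By sign invariance, the loss of $\theta'$ on the data perturbed about $\theta$ is $L(N-z)$. The function
$$F_i(\Delta,a)=L(N-z)-L(N)$$
is convex and vanishes at the origin.

On $K_r\times K_r$ we have $|z_t|\le3B(r)\le\tau/2$. Let $I_t$ be the indicator of $\{|N_t|\le\tau/2\}$. The loss is convex everywhere and quadratic on $[-\tau,\tau]$, so
$$F_i(\Delta,a)\ge\sum_t\Big(\tfrac12I_tz_t^2-\ell_\tau'(N_t)z_t\Big).\tag{7}$$
By symmetry and independence, the right side has expectation at least
$$\tfrac14\big(\|\Delta\|^2+\|a-\Delta\|^2\big)\ge\tfrac18\max(\|\Delta\|,\|a\|)^2 .$$

The summands in (7) are independent. Between $(\Delta,a)$ and $(\Delta',a')$, the $t$th summand changes by at most
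$$\big(|\ell_\tau'(N_t)|+3B(r)\big)\big(2|\Delta_t-\Delta'_t|+|a_t-a'_t|\big).$$
Thus the centered sum satisfies Lemma 3 with $M=C''(\sigma+B(r))$. Its index set $K_r\times K_r$ has Gaussian width $2W(r)$ and radius at most $\sqrt2\,r$.

Apply the lemma with $x=\eta+\ln6$, and take a union bound over $i$. Note that $\eta\ge\ln2$. If $C$ in (2) is large enough, then with probability at least $1-\beta/3$ all the centered sums are at most $r^2/16$ in absolute value.

On this event, $F_i\ge r^2/16$ wherever $\max(\|\Delta\|,\|a\|)=r$. Since $K-f^*$ is convex and contains $0$, and $F_i$ is convex with $F_i(0,0)=0$, we get
$$F_i(\Delta,a)\ge r^2/16\quad\text{whenever }\Delta,a\in K-f^*\text{ and }\max(\|\Delta\|,\|a\|)\ge r .\tag{8}$$
If $\|\Phi\theta-f^*\|>r$, then for every $i\ge1$, using $J\ge0$ and $C>16$,
$$Z_i(\theta)\ge L(N)+r^2/16>L(N)+J(\theta^*)\ge Z_0 .$$
No index supports $\theta$. $\square$

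## Appendix C. Proof of Theorem 4: Ideal Calibration

Let $\hat f=\Phi\hat\theta$. For $f,g\in K$, write $\Delta=f-f^*$ and $b=g-f$, and define
$$Q_i^\circ(f,g)=\|Y-f\|^2+\|b\|^2-2\langle\alpha_iN,b\rangle-\operatorname{dist}^2(Y,K),$$
$$Q_i(f,g)=Q_i^\circ(f,g)+2\langle\alpha_i\Delta,b\rangle .$$
Expanding squares shows that, for $f=\Phi\theta$,
$$\min_{g\in K}Q_i=2\big(Z_i(\theta)-Z_0\big),\qquad\min_{g\in K}Q_i^\circ=\Lambda(f,Y)-\Lambda(f,f+\alpha_iN).$$
Both functions vanish at $(\hat f,\hat f)$.

Put $\mathcal K=(f^*+K_r)^2$ and $w=\frac r4\sqrt{B(r)/\sigma}$. We may assume $w>0$, since otherwise $K$ is a single point. After enlarging $C$, each of the following statements holds for all $i$ with probability at least $1-\beta/3$.

1. *If $Q_i(f,g)\le0$, then $(f,g)\in\mathcal K$.* This follows from (8), because $Q_i\ge2F_i$.

2. *If $Q_i^\circ(f,g)\le0$, then $(f,g)\in\mathcal K$.* Indeed,
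$$Q_i^\circ\ge\|\Delta\|^2+\|b\|^2-2\langle N,\Delta+\alpha_ib\rangle .$$
The right side is convex and vanishes at $(f^*,f^*)$. Its quadratic part is at least $r^2/2$ when $\max(\|f-f^*\|,\|g-f^*\|)=r$. By Lemma 3 and (2), its linear part is at most $r^2/4$ in absolute value on $\mathcal K$. Convexity makes it positive outside $\mathcal K$.

3. *On $\mathcal K$, $|Q_i-Q_i^\circ|\le w^2$.* Apply Lemma 3 with $M=C''B(r)$, and use $W(r)+r\sqrt\eta\le r^2/(C\sigma)$.

Assume all three. Let $f$ belong to $\Phi\widehat\Theta$ or to $K^\circ$, and put $D=\|f-\hat f\|$. If $D\le4w$, then $f$ is within $4w$ of the common point $\hat f$.

Otherwise set $\lambda=1-2w/D>1/2$. For each of $q$ indices $i$ there is a $g$ with $Q_i(f,g)\le0$ or $Q_i^\circ(f,g)\le0$. In both cases $(f,g)\in\mathcal K$ and $Q_i^\circ(f,g)\le w^2$. The point
$$(f_\lambda,g_\lambda)=\lambda(f,g)+(1-\lambda)(\hat f,\hat f)$$
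also lies in $\mathcal K$. Since $Q_i^\circ$ is quadratic,
$$Q_i^\circ(f_\lambda,g_\lambda)=\lambda Q_i^\circ(f,g)-\lambda(1-\lambda)\big(D^2+\|b\|^2\big)\le w^2-4w^2 .$$
It follows that $Q_i(f_\lambda,g_\lambda)\le-2w^2<0$ as well. So $f_\lambda$ belongs to both regions, and $\|f-f_\lambda\|=2w$. The Hausdorff distance is therefore at most $4w$. $\square$

## Appendix D. Proof of Theorem 5: Optimality of Radial SPC

We normalize $B=1$, so that $\operatorname{diam}K\le\sqrt n\le2^{\bar\jmath}$. We use Hoeffding's inequality in the following form. A sum of independent terms, bounded in absolute value by numbers $a_t$, deviates from its mean by $u$ or more in a given direction with probability at most $\exp(-u^2/(2\sum_ta_t^2))$.

**Lemma 4.** *For $\|h\|\le1$, the function $U_h$ is convex and $3$-Lipschitz, and $U_h(\alpha x)=U_h(x)$ for $\alpha\in G$.*

*Proof.* The function $U_h$ is the maximum, over $s\in G$ and the two signs, of
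$$\sum_t\chi_t\big[\,2|h_t|\ell(x_t)\pm s_th_t\psi(x_t)\big].$$
Each of these is convex by (3). Each is $3$-Lipschitz by the Cauchy–Schwarz inequality, since $\ell$ and $\psi$ are $1$-Lipschitz. Invariance holds because $\ell$ is even, $\psi$ is odd and $\alpha G=G$. $\square$

**Lemma 5.** *Let $A=8/c$, assume (5), and put $\kappa=1+A^2\delta^2/\sigma^2$. For every $R\ge A\delta$, a subset of $K\cap\mathbb B(f^*,R)$ whose pairwise distances exceed $cR/4$ has at most $e^\kappa$ points.*

*Proof.* Suppose the subset has $M$ points. Contract it toward $f^*$ by the factor $A\delta/R$. By convexity, this gives $M$ points of $K\cap\mathbb B(f^*,A\delta)$ whose pairwise distances exceed $2\delta$.

By (5), a uniformly chosen one of these points can be identified from its Gaussian observation with probability at least $3/4$. The mutual information is at most the largest Kullback–Leibler divergence from the Gaussian law centered at $f^*$, which is at most $A^2\delta^2/(2\sigma^2)$. Fano's inequality gives
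$$\tfrac34\ln M\le A^2\delta^2/(2\sigma^2)+\ln2,$$
so $\ln M\le\kappa$. $\square$

**Lemma 6.** *Suppose that $N_t$ is symmetric and $\mathbb P(|N_t|\le1)\ge1/2$. Let $\mu_t(x)=\mathbb E[\ell(N_t-x)-\ell(N_t)]$. For $|x|\le2$,*
$$c_0x^2/2\le\mu_t(x)\le x^2/2,\qquad x\,\mathbb E\psi(x-N_t)\ge c_0x^2 .$$

*Proof.* The integrand is bounded by $|x|$, and $\psi$ and $\psi'$ are bounded, so we may differentiate twice under the expectation. We get $\mu_t'(x)=\mathbb E\psi(x-N_t)$, which vanishes at $0$ by symmetry. Also $\mu_t''(x)=\mathbb E\cosh^{-2}(x-N_t)\in[c_0,1]$ for $|x|\le2$. Integration gives the claims. $\square$

### Proof of (i) and (ii)

Let $\mathcal F$ be the $\sigma$-algebra generated by $\chi$ and by the $N_t$ with $\chi_t=0$. It determines $\tilde f$, which takes finitely many values, and hence the vector $h$ used to test $\theta^*$.

Condition on $\mathcal F$ and on $\gamma_1,\dots,\gamma_k$. The cost used at $\theta^*$ is then a fixed function of the coordinates with $\chi_t=1$. The noise terms in those coordinates remain independent and symmetric. The $\alpha_i$, $i\ge1$, are independent and uniform on $G$, being images of uniform bit vectors under a surjective homomorphism. Lemma 1 gives conditional coverage $p$. This proves (i).

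The vector $h$ is constant on each segment $(\tilde\theta,\theta]$. With the corresponding cost, Lemma 4 gives
$$V\big(\tilde f+\alpha_i(Y-\tilde f)\big)=V(Y).$$
Lemma 2, applied to this cost, proves (ii).

### Proof of (iii)

Let $j\ge0$ be the least integer with
$$4^j\ge C_1(\kappa+\eta),\tag{9}$$
where $C_1\ge1$ is an absolute constant chosen at the end. Since $\sigma\le1$, we have $2^j\ge\sqrt\kappa\ge A\delta$.

Let $\rho=2^{j'}$ be the least power of two with $c\rho\ge5\cdot2^j$. Then $\rho$ is at most an absolute multiple of $\delta/\sigma+\sqrt\eta$. It suffices to prove that $\operatorname{rad}(\widetilde\Theta)\le2\rho$ with probability at least $1-\beta$. This is trivial if $j'>\bar\jmath$, so assume $j'\le\bar\jmath$.

For $j\le l\le\bar\jmath$, Lemma 5 shows that the deterministic set
$$P_l=X_l\cap\mathbb B(f^*,3\cdot2^l)$$
has at most $e^\kappa$ points. Below, $c_1>0$ is a sufficiently small absolute constant.

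**Step 1: the center is accurate.** Fix $l$ with $j<l\le\bar\jmath$, and choose $v\in X_l$ with $\|v-f^*\|\le c2^l$. For $u\in P_l$ with $\|u-f^*\|>2^{l-1}$, consider
$$\sum_t(1-\chi_t)\big[\ell(Y_t-u_t)-\ell(Y_t-v_t)\big].\tag{10}$$
By Lemma 6, its mean is at least
$$\tfrac14\big(c_0/4-c^2\big)4^l\ge c_04^l/32 .$$
Its terms are independent and bounded by $|u_t-v_t|$, and $\|u-v\|\le4\cdot2^l$. So (10) is nonpositive with probability at most $\exp(-c_14^l)$. All these sums are therefore positive, except with probability at most
$$e^\kappa\sum_{l>j}\exp(-c_14^l).\tag{11}$$

On this event, suppose that $\|u_l-f^*\|\le2^l$, which is true for $l=\bar\jmath$. Then $v$ is a candidate for $u_{l-1}$, and all candidates lie in $P_l$. Positivity of (10) forces $\|u_{l-1}-f^*\|\le2^{l-1}$. By induction, $\|u_j-f^*\|\le2^j$.

The remaining iterations move the point by at most $\sum_{l=1}^j2^{l+1}\le4\cdot2^j$. Hence
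$$\|\tilde f-f^*\|\le5\cdot2^j\le c\rho.\tag{12}$$

Write $H=H_{j'}$. When (12) holds, the points $\tilde f+\rho h$, $h\in H$, lie in $K\cap\mathbb B(f^*,2\rho)$ and are more than $c\rho$ apart. Lemma 5 and the bound on the range of $K$ give
$$|H|\le e^\kappa,\qquad\rho\|h\|_\infty\le1\quad(h\in H).\tag{13}$$

**Step 2: the second sample sees every direction in $H$.** The set $H$ depends on $\chi$, so we argue through $P_{j'}$.

For $u\in P_{j'}$, the terms $\chi_t(u_t-f_t^*)^2$ are bounded by $|u_t-f_t^*|$. By Hoeffding's inequality, except with probability at most $e^\kappa\exp(-c_1\rho^2)$,
$$\|\chi(u-f^*)\|^2\ge\tfrac12\|u-f^*\|^2-\rho^2/8\quad\text{for all }u\in P_{j'} .$$

Given $h\in H$, choose $u\in X_{j'}$ within $c\rho$ of $\tilde f+\rho h$. By (12), $u\in P_{j'}$ and $\|\rho h-(u-f^*)\|\le2c\rho$. Since $c<1/100$,
$$\|\chi h\|\ge\sqrt{\tfrac12(1-2c)^2-\tfrac18}-2c\ge\tfrac12\qquad(h\in H).\tag{14}$$

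**Step 3: reduction to finitely many directions.** Assume (12). Let $f=\tilde f+\rho v\in K$ with $\|v\|=1$. Since the nets are nested, $h=h(v)$ belongs to $H$, and $\|h-v\|\le c$.

For $i\ge1$, let $\zeta=(1-\alpha_i)/2$ be the indicator vector of the flipped coordinates. By invariance, the costs used to test $f$ are
$$Z_i=U_h(Y-\tilde f-2\rho\zeta v),\qquad Z_0=U_h(Y-\tilde f).$$
Now $Y-\tilde f=N+(f^*-\tilde f)$. The Lipschitz bound of Lemma 4 gives
$$Z_i-Z_0\ge U_h(N-2\rho\zeta h)-U_h(N)-12c\rho .$$

In $U_h(N-2\rho\zeta h)$, bound the maximum from below by half the difference of the sums for $s=\alpha_i$ and $s=(1,\dots,1)$. This yields
$$Z_i-Z_0\ge\Gamma_{i,h}-M_h-12c\rho,\tag{15}$$
where
$$\Gamma_{i,h}=\sum_t\chi_t\Big\{2|h_t|\big[\ell(N_t-2\rho\zeta_th_t)-\ell(N_t)\big]+\zeta_th_t\,\psi(2\rho h_t-N_t)\Big\},$$
$$M_h=\max_{s\in G}\Big|\sum_t\chi_ts_th_t\,\psi(N_t)\Big| .$$
The right side of (15) depends on $f$ only through $h\in H$.

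**Step 4: all these directions are rejected.** The probability that some bit vector $(\omega_{i1},\dots,\omega_{ik})$ is zero is at most $m2^{-k}\le\beta/2$. Condition on nonzero values of these vectors, and on an outcome of $\mathcal F$ for which (12)–(14) hold. Each $\alpha_i$ is then uniform on $\{-1,1\}^n$ and independent of the remaining noise.

The terms of $\Gamma_{i,h}$ are conditionally independent. By (13), they are bounded by
$$4\rho h_t^2+|h_t|\le5|h_t| .$$
By Lemma 6, the terms involving $\ell$ have nonnegative mean. Using the same lemma and (14) for the other terms,
$$\mathbb E\,\Gamma_{i,h}\ge\sum_t\chi_t\cdot\tfrac12\cdot2c_0\rho h_t^2\ge c_0\rho/4 .$$
Thus $\Gamma_{i,h}\ge c_0\rho/8$, except with probability at most $\exp(-c_1\rho^2)$.

Given also $G$, each sum in $M_h$ has independent centered terms bounded by $|h_t|$. Since $|G|\le2^k\le4m/\beta$, we have $M_h\le c_0\rho/16$, except with probability at most $(8m/\beta)\exp(-c_1\rho^2)$.

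A union bound over $i$ and $h$ shows that, except with probability at most
$$e^\kappa\,(m+8m/\beta)\exp(-c_1\rho^2),\tag{16}$$
inequality (15) gives
$$Z_i-Z_0\ge c_0\rho\Big(\frac1{16}-\frac{12}{200}\Big)>0$$
for all $i\ge1$ and all $f\in K$ at distance $\rho$ from $\tilde f$.

**Step 5: conclusion.** By (9), a sufficiently large absolute constant $C_1$ makes the sum of (11), (16) and the failure probability in Step 2 at most $\beta/2$. Adding the probability of a zero bit vector, we find that with probability at least $1-\beta$, inequality (12) holds and no accepted output lies at distance $\rho$ from $\tilde f$.

By (ii), no accepted output lies farther away either. With (12), this gives
$$\operatorname{rad}(\widetilde\Theta)\le(1+c)\rho\le2\rho .$$
Restoring the scale $B$ proves (6). $\square$
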